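# A Short Proof of Invariance for Clustered Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of the main theorem of Murata, Nitanda and Suzuki (2025) on Clustered Invariant Risk Minimization. The theorem states that $d_{\rm sp}+2K^2$ generic training environments force the learned linear feature extractor to discard all spurious features, where $d_{\rm sp}$ is the spurious dimension and $K$ is the number of unknown clusters. We observe that a single nonzero spurious weight places a random vector in one of finitely many proper subspaces, which has probability zero. The proof uses no auxiliary lemma and needs only $d_{\rm sp}+3K-1$ environments. As a supplement, we show that the exact worst-case threshold for $K\ge2$ is $d_{\rm sp}+2K+1$.

## 1 Introduction

A predictor that relies on *spurious features* can fail when the data distribution changes. This is a central obstacle to Out-of-Distribution generalization. Invariant Risk Minimization (IRM) (Arjovsky et al., 2019), which builds on invariant causal prediction (Peters et al., 2016), addresses it by seeking features on which one regressor is optimal in every training environment.

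Murata et al. (2025) extended IRM to environments that fall into $K$ unknown clusters, each with its own regressor on a shared feature extractor. Their main result, Theorem 4.2, shows that $d_{\rm sp}+2K^2$ environments suffice to remove the spurious features.

To our knowledge, theirs is the only previous proof of this result. It intersects the true and predicted clusters to form $K^2$ cells, sorts the predicted clusters by size, and selects three families of environments by counting arguments. One family serves as a basis for eliminating unknowns. The resulting block matrix, of order up to $K^2+K$, is then shown to be nonsingular by two rounds of conditioning and a recursively applied lemma.

### Main Contributions

We replace all of these steps with one dimension count. Stacked over the environments, a single coordinate of the invariance constraint is a linear relation among $d_{\rm sp}+3K$ explicit vectors. Generic environments admit no such relation with a nonzero spurious weight. The complete proof (Section A.1) uses only elementary linear algebra and Fubini's theorem. It keeps the original assumptions, applies to every feasible solution, and lowers the environment complexity from $O(d_{\rm sp}+K^2)$ to $O(d_{\rm sp}+K)$.

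We also rederive the recovery of the predictors and clusters, and we answer the tightness question raised by Murata et al. (2025, Section 6). The main proof depends on neither addition.

### Related Work

The idea that each generic environment removes a degree of freedom is due to Arjovsky et al. (2019). Rosenfeld et al. (2021, Theorem 5.1) proved matching upper and lower bounds for unclustered IRM in a Gaussian classification model. We use their splitting of the extractor into an invariant block and a spurious block. Our lower bound also follows their plan of exhibiting a feasible spurious feature that lowers the risk.

General position arguments give guarantees with $d_{\rm sp}+1$ environments for other unclustered methods. Wang et al. (2022) stack the environment means into a matrix and analyze its principal components. Huh and Baidya (2022) impose a different invariance constraint and assume that the feature–label moments are in general position.

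The model, the optimization problem and the moment equation (2) below come from Murata et al. (2025). Our contribution is the argument that follows that equation.

## 2 Notation and Problem Settings

**Notation.** We write $[m]=\{1,\dots,m\}$, $x_i$ for the $i$-th entry of a vector $x$, and $\|x\|$ for its Euclidean norm. The symbols $\mathbb V$ and $\perp$ denote covariance and independence. A *null set* is a set of Lebesgue measure zero.

**Model.** The set of environments $\mathcal E$ has an unknown partition $\{\mathcal E_k\}_{k=1}^K$, and $k^*(e)$ is the index of the cluster containing $e$. Each environment has centered random variables $Z^e_{\rm inv}\in\mathbb R^{d_{\rm inv}}$, $Z^e_{\rm sp}\in\mathbb R^{d_{\rm sp}}$ and $\varepsilon^e\in\mathbb R$. With $d=d_{\rm inv}+d_{\rm sp}$, the data satisfy:

- $\mathbb V[Z^e_{\rm inv}]=a_eI$ and $\mathbb V[Z^e_{\rm sp}]=s_eI$ with $a_e,s_e>0$, and $\mathbb V[\varepsilon^e]=(\sigma^e_{\rm tar})^2$;
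- $Z^e_{\rm inv}\perp\varepsilon^e$ and $Z^e_{\rm inv}\perp Z^e_{\rm sp}$;
- $Y^e=(\beta^*_{k^*(e)})^\top Z^e_{\rm inv}+\gamma^*_{k^*(e)}+\varepsilon^e$;
- $X^e=\Psi^*(Z^e_{\rm inv},Z^e_{\rm sp})$ for a bijection $\Psi^*$ of $\mathbb R^d$.

Here $a_e$ and $s_e$ abbreviate the variances $(\sigma^e_{\rm inv})^2$ and $(\sigma^e_{\rm sp})^2$ of Murata et al. (2025). We put $\mu_e:=\mathbb E[\varepsilon^eZ^e_{\rm sp}]$ and $\Phi^*:=[I_{d_{\rm inv}},O](\Psi^*)^{-1}$. The training environments form a set $\mathcal E_{\rm tr}\subset\mathcal E$ of size $n$, and $\mathcal E_{{\rm tr},k}:=\mathcal E_{\rm tr}\cap\mathcal E_k$.

**Objectives.** Given the laws of $(X^e,Y^e)$ for $e\in\mathcal E_{\rm tr}$, the learner seeks a feature extractor that ignores $Z^e_{\rm sp}$, together with the true clusters and their predictors.

## 3 Clustered IRM and Its Optimization Problem Formulation

We use the squared loss throughout:
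$$\mathcal L^e(\beta,\gamma,\Phi):=\tfrac12\,\mathbb E\big[(\beta^\top\Phi(X^e)+\gamma-Y^e)^2\big].$$

A *solution* consists of an extractor $\hat\Phi:\mathbb R^d\to\mathbb R^{d_{\rm inv}}$, regressors $\{(\hat\beta_k,\hat\gamma_k)\}_{k=1}^K\subset\mathbb R^{d_{\rm inv}}\times\mathbb R$, and a partition $\{\hat{\mathcal E}_{{\rm tr},k}\}_{k=1}^K$ of $\mathcal E_{\rm tr}$ whose blocks may be empty. Let $k(e)$ be the index of the block containing $e$. Clustered IRM is the following problem over all solutions:
$$
\begin{aligned}
&\min\ \frac1n\sum_{e\in\mathcal E_{\rm tr}}\mathcal L^e(\hat\beta_{k(e)},\hat\gamma_{k(e)},\hat\Phi)\\
&\text{s.t. }\ \nabla_\beta\mathcal L^e(\beta,\hat\gamma_{k(e)},\hat\Phi)\big|_{\beta=\hat\beta_{k(e)}}=0\quad\text{for all }e\in\mathcal E_{\rm tr}.
\end{aligned}\tag{1}
$$

## 4 Theoretical Analysis

This section states the results, and Section A proves them. The three assumptions are those of Murata et al. (2025).

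**Assumption 1.** The map $\Psi^*$ is linear, and $\hat\Phi$ ranges over all linear maps.

**Assumption 2** (Diversity of environments)**.** The parameter vector $(\mu_e,a_e,s_e)_{e\in\mathcal E_{\rm tr}}$ is drawn from an absolutely continuous distribution on $(\mathbb R^{d_{\rm sp}}\times\mathbb R_{>0}\times\mathbb R_{>0})^n$.

"With probability one" refers to this draw, which is held fixed in all expectations. No independence across environments is assumed. The next assumption is needed only for identifying the clusters.

**Assumption 3** (Well-conditioned clusters)**.** Every $\mathcal E_{{\rm tr},k}$ is nonempty, and the $K$ pairs $((\beta_k^*)^\top\Phi^*,\gamma_k^*)$ are distinct.

Under Assumption 1, split the matrix $\hat\Phi\Psi^*=[A,B]$ after its first $d_{\rm inv}$ columns. Then
$$\hat\Phi X^e=AZ^e_{\rm inv}+BZ^e_{\rm sp},$$
so the extractor ignores the spurious features exactly when $B=0$.

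**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and $n\ge d_{\rm sp}+3K-1$. Then, with probability one, every feasible solution of (1) has $B=0$.*

*Remark* (Relation to the original theorem). Optimal solutions are feasible, and
$$2K^2-(3K-1)=(2K-1)(K-1)\ge0.$$
Hence Theorem 4.1 contains Theorem 4.2 of Murata et al. (2025) for every $K\ge1$. The qualifier "with probability one" is implicit in their statement and explicit in their proof.

Their Corollary 4.3 now follows under the smaller bound.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, with probability one, every optimal solution of (1) satisfies the first statement below. If Assumption 3 also holds, it satisfies all three.*

1. *$\hat\beta_{k(e)}^\top\hat\Phi=(\beta^*_{k^*(e)})^\top\Phi^*$ and $\hat\gamma_{k(e)}=\gamma^*_{k^*(e)}$ for all $e\in\mathcal E_{\rm tr}$.*
2. *The partitions $\{\hat{\mathcal E}_{{\rm tr},k}\}$ and $\{\mathcal E_{{\rm tr},k}\}$ agree up to relabeling.*
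3. *For all $e\in\mathcal E\setminus\mathcal E_{\rm tr}$, any $k$ minimizing $\mathcal L^e(\hat\beta_k,\hat\gamma_k,\hat\Phi)$ has $\hat\beta_k^\top\hat\Phi=(\beta^*_{k^*(e)})^\top\Phi^*$ and $\hat\gamma_k=\gamma^*_{k^*(e)}$.*

The last result locates the exact threshold. In particular, the bound of Theorem 4.1 has the optimal order and is exact for $K=2$.

**Proposition 4.3.**

1. *The conclusion of Theorem 4.1 holds under Assumptions 1 and 2 whenever $n\ge d_{\rm sp}+2K+1$.*
2. *Let $K\ge2$, $d_{\rm inv}>K$, $d_{\rm sp}\ge1$ and $n=d_{\rm sp}+2K$. There is a model satisfying Assumptions 1–3 in which, with probability one, some feasible solution has a strictly smaller objective than every solution with $B=0$.*

## 5 Limitations and Future Work

Like the original theorem, our results concern linear models, population risks and exact constraints. A finite-sample version would need a quantitative lower bound on the distance to the subspace in Section A.1, which absolute continuity alone does not supply. The lower bound in Proposition 4.3 is specific to problem (1), and we have not determined the exact threshold when $d_{\rm inv}\le K$.

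## 6 Conclusion

The invariance guarantee for Clustered IRM reduces to the fact that a proper subspace has measure zero. This shortens the proof and shows that the required number of environments grows only linearly with the number of clusters.

## A Theoretical Analysis

### A.1 Proof of Theorem 4.1

**Strategy.** We read one coordinate of the constraint as an identity in $\mathbb R^n$, with one entry per training environment. Let $m_1,\dots,m_{d_{\rm sp}}\in\mathbb R^n$ be the columns of the matrix whose rows are $\mu_e^\top$. For $S\subset\mathcal E_{\rm tr}$, let $a[S],s[S]\in\mathbb R^n$ have entries $a_e\mathbf 1_{e\in S}$ and $s_e\mathbf 1_{e\in S}$. We show that $B_{ij}\neq0$ confines $m_j$ to a proper subspace determined by the partitions and the other parameters.

**Step 1: The constraint.** For a feasible solution and $e\in\mathcal E_{\rm tr}$,
$$\mathbb E\big[\hat\Phi X^e\,\big((\hat\Phi X^e)^\top\hat\beta_{k(e)}+\hat\gamma_{k(e)}-Y^e\big)\big]=0.$$
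The vector $\hat\Phi X^e=AZ^e_{\rm inv}+BZ^e_{\rm sp}$ is centered. Its covariance is $a_eAA^\top+s_eBB^\top$, and its covariance with $Y^e$ is $a_eA\beta^*_{k^*(e)}+B\mu_e$. So the constraint reads
$$B\mu_e=a_eAA^\top\hat\beta_{k(e)}+s_eBB^\top\hat\beta_{k(e)}-a_eA\beta^*_{k^*(e)}.\tag{2}$$

**Step 2: A proper subspace.** Suppose that $B_{ij}\ne0$. Stacking the $i$-th coordinate of (2) over $e$ gives
$$\sum_{l=1}^{d_{\rm sp}}B_{il}\,m_l=\sum_{k=1}^K\Big((AA^\top\hat\beta_k)_i\,a[\hat{\mathcal E}_{{\rm tr},k}]+(BB^\top\hat\beta_k)_i\,s[\hat{\mathcal E}_{{\rm tr},k}]-(A\beta^*_k)_i\,a[\mathcal E_{{\rm tr},k}]\Big).$$
Therefore
$$m_j\in V:=\operatorname{span}\Big(\{m_l\}_{l\ne j}\cup\big\{a[\hat{\mathcal E}_{{\rm tr},k}],\ s[\hat{\mathcal E}_{{\rm tr},k}],\ a[\mathcal E_{{\rm tr},k}]\big\}_{k\in[K]}\Big).\tag{3}$$
One of these $d_{\rm sp}-1+3K$ generators is redundant, because $\sum_ka[\hat{\mathcal E}_{{\rm tr},k}]=\sum_ka[\mathcal E_{{\rm tr},k}]$. Hence $\dim V\le d_{\rm sp}+3K-2<n$.

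**Step 3: Probability zero.** Fix $j$ and the two partitions. Then (3) is a condition on the parameters $(\mu_e,a_e,s_e)_{e\in\mathcal E_{\rm tr}}$ alone. It is Borel, since it asserts the equality of two matrix ranks. For each value of the parameters other than $m_j$, it restricts $m_j$ to a proper subspace of $\mathbb R^n$, which is null. By Fubini's theorem, the parameters satisfying (3) form a null set.

There are finitely many choices of $j$ and the partitions, so the union of these sets is null. By Assumption 2, it has probability zero. Outside this union, Step 2 shows that no feasible solution has a nonzero entry in $B$. ∎

### A.2 Proof of Corollary 4.2

If $B=0$, then $\hat\Phi=A\Phi^*$, and for every $e\in\mathcal E$,
$$2\mathcal L^e(\beta,\gamma,\hat\Phi)=a_e\|A^\top\beta-\beta^*_{k^*(e)}\|^2+(\gamma-\gamma^*_{k^*(e)})^2+(\sigma^e_{\rm tar})^2.\tag{4}$$
On the event of Theorem 4.1, this identity applies to all feasible solutions.

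The true model has $A=I$ and $B=0$. It satisfies (2), so it is feasible, and it makes the first two terms of (4) vanish. An optimal solution must therefore make them vanish in every training environment. This gives the first statement.

By the first statement and Assumption 3, no predicted cluster meets two true clusters. Each of the $K$ nonempty true clusters is thus a union of predicted clusters. There are only $K$ predicted clusters, so the second statement follows.

Finally, a new environment $e$ shares its true cluster with some training environment $e'$. The regressor with index $k(e')$ makes the first two terms of (4) vanish for $e$. Every minimizing index must do the same, which gives the third statement. ∎

### A.3 Proof of Proposition 4.3

**Upper bound.** We repeat Step 2 along a better direction. Take a feasible solution with $B\ne0$, and put $G=AA^\top+BB^\top$. Let $c$ maximize $\|B^\top c\|^2$ on the compact set $\{c\in\operatorname{range}G:c^\top Gc=1\}$. Since $\operatorname{range}B\subset\operatorname{range}G$, the maximum $\lambda$ is positive and the Lagrange condition gives $BB^\top c=\lambda Gc$. Thus $AA^\top c=\rho BB^\top c$ with $\rho=1/\lambda-1$.

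Rescale $c$ so that $b:=B^\top c$ has some entry $b_j=1$. Put $t_k=c^\top BB^\top\hat\beta_k$ and $q_k=c^\top A\beta_k^*$. Multiplying (2) by $c^\top$ yields
$$(\mu_e)_j=(\rho a_e+s_e)\,t_{k(e)}-a_e\,q_{k^*(e)}-\sum_{l\ne j}b_l(\mu_e)_l .$$
For fixed $j$ and partitions, the $n$ entries of $m_j$ are therefore polynomials in the other parameters and the $d_{\rm sp}+2K<n$ numbers $\rho,(t_k),(q_k),(b_l)_{l\ne j}$. So the full parameter vector lies in the polynomial image of a Euclidean space of smaller dimension, which is null. A finite union over $j$ and the partitions completes the argument.

**Lower bound.** Let $\Psi^*=I$ and $\gamma_k^*=0$, and let $\beta^*_k$ be the $k$-th standard basis vector. Any parameter values are realized by independent centered Gaussians $Z^e_{\rm inv},Z^e_{\rm sp}$ with $\varepsilon^e=\mu_e^\top Z^e_{\rm sp}/s_e$.

Consider solutions whose only nonzero feature is $\alpha^\top Z^e_{\rm inv}+b^\top Z^e_{\rm sp}$, where $b_1=1$ and $\alpha$ is supported on $[K+1]$. Predicted cluster $k$ has slope $t_k$ and intercept $0$. Constraint (2) becomes
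$$F_e:=(a_e\|\alpha\|^2+s_e\|b\|^2)\,t_{k(e)}-a_e\alpha_{k^*(e)}-b^\top\mu_e=0,$$
a system of $n$ equations in the $n$ free entries of $(\alpha,b,t)$. Whenever it holds,
$$2\mathcal L^e-(\sigma^e_{\rm tar})^2=a_e-t_{k(e)}^2(a_e\|\alpha\|^2+s_e\|b\|^2).\tag{5}$$

We choose a base point by assigning the triples $(k^*(e),k(e),s_e)$ to the $n$ environments as follows:

- for each $k\in[K]$, two environments receive $(k,k,1)$ and $(k,k,2)$;
- one environment receives $(1,2,1)$;
- the remaining environments $f_2,\dots,f_{d_{\rm sp}}$ receive $(1,1,1)$.

Set $a_e=1$, $(\mu_e)_1=(1+s_e)k(e)$, and $(\mu_e)_l=\mathbf 1_{e=f_l}$ for $l\ge2$. Then $F=0$ is solved by $t_k=k$ and $\alpha_{K+1}=b_1=1$, with all other entries of $\alpha$ and $b$ zero. At this solution, (5) equals $1-k(e)^2(1+s_e)<0$.

The derivative of $F_e$ there, in the direction $(\dot\alpha,\dot b,\dot t)$, is
$$(1+s_e)\,\dot t_{k(e)}+2k(e)\,\dot\alpha_{K+1}-\dot\alpha_{k^*(e)}-\sum_{l\ge2}\dot b_l\mathbf 1_{e=f_l}.$$
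Suppose that it vanishes for all $e$. The first group of environments gives $\dot t_k=0$ and $\dot\alpha_k=2k\dot\alpha_{K+1}$ for $k\in[K]$. The second gives $\dot\alpha_1=4\dot\alpha_{K+1}$, so $\dot\alpha=0$. The third gives $\dot b=0$. Hence the Jacobian is invertible.

By the implicit function theorem and continuity, all parameters in a small ball around the base point admit a feasible solution with (5) negative for every $e$. By (4), this solution has a smaller objective than every solution with $B=0$. Drawing the parameters uniformly from that ball gives a model satisfying Assumptions 1–3. ∎
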